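\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\Load}{\mathsf{Load}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\rk}{\operatorname{rank}}

\title{Randomization Boosts Routing Too:\\ A Tight Logarithmic Ratio for Joint KV Cache Routing\\ and Eviction with $1+\eps$ Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cluster serving a Large Language Model (LLM) must decide which worker receives each query and which prefixes each worker keeps in its KV cache. Wu, Silwal and Zhang combined these decisions in one online makespan problem, but proved guarantees only for eviction at a single worker. We determine the randomized competitive ratio of the joint problem when the online algorithm has slightly more memory than the optimum. For $M$ identical workers and every fixed $\eps\in(0,1)$, caches of $(1+\eps)B$ tokens against caches of $B$ tokens give a worst-case ratio of $\Theta(\log M)$ against an oblivious adversary. The ratio is independent of $B$, even when one query can occupy $B$ tokens. Deterministic algorithms have worst-case ratio $\Omega(M)$, but $\eps M$ additional workers reduce it to a constant. The main tool is an $O(\log n)$-competitive algorithm for paging when the feasible caches hold at most $n$ pages and are described by an integer program with bounded coefficients and bounded dual treedepth. The makespan bounds include an additive term independent of the number of queries. Their constants depend heavily on $\eps$, and we do not bound running time.
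\end{abstract}

\section{Introduction}

LLM servers store the key-value (KV) pairs of processed prefixes so that later queries can skip recomputing them~\cite{vllm,sglang}. In a cluster, a query benefits only from the cache of the worker that serves it. Routing therefore determines what each cache sees, and eviction determines which routes are cheap.

Wu, Silwal and Zhang~\cite{wsz} formalized this interaction as \emph{KV cache-aware load balancing}: route and evict online so as to minimize the largest total service time of any worker. They analyzed Leaf-LRU and a randomized marking rule for one worker, and supported their router with experiments. This leaves the main question about their model unanswered: \emph{how close can an online cluster come to the best joint schedule?}

A single-cache analysis does not settle it, because $M$ caches are not one large cache. Each prompt must fit inside one worker, and a shared prefix must be stored wherever its extensions are used. Prompts with nothing in common already pose a bin packing problem. If every prompt fills a cache, minimizing misses is the $M$-server problem on the leaves of a tree. Long prompts are a realistic case: the experiments in~\cite{wsz} use caches of about 200k tokens, and their Llama-3.1 models accept contexts of 128k.

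We answer the question, for all prompt lengths, when the online workers have any fixed fraction of extra memory. Throughout, $O_\eps$ hides a factor depending only on $\eps$, and competitive ratios allow an additive constant. Our main contributions are:
\begin{enumerate}
\item A randomized algorithm with $M$ identical workers of capacity $(1+\eps)B$ that is $O_\eps(\log M)$-competitive against the best schedule on $M$ workers of capacity $B$, for an oblivious adversary (Theorem~\ref{thm:rand}). It routes each query without knowing the response.
\item A matching $\Omega(\log M)$ lower bound, and an $\Omega(M)$ bound for deterministic algorithms, for each fixed $\eps<1$. Both follow from classical paging, using prompts of length $B$ and free cache hits (Proposition~\ref{prop:lower}).
\item A deterministic $O_\eps(1)$-competitive algorithm when both the memory per worker and the number of workers are increased by a factor $1+\eps$ (Theorem~\ref{thm:det}).
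\item A logarithmic competitive ratio for paging under any integer program with bounded coefficients and bounded dual treedepth (Theorem~\ref{thm:plc}). Its key step replaces a linear objective by one with small coefficients while preserving all near-optimal solutions (Lemma~\ref{lem:compress}).
\end{enumerate}

\section{Background}

\noindent\textbf{KV Cache Eviction and Routing.}
Paging has deterministic ratio $k$, constant ratio with proportionally more memory~\cite{st}, and randomized ratio $\Theta(\log k)$~\cite{fiat}. Analogues for one prefix cache appear in~\cite{wsz,premix}. For clusters, DualMap~\cite{dualmap} combines affinity routing with rebalancing, PrefixPlace~\cite{prefixplace} plans placements for given demands, and Miao et al.~\cite{miao} optimize routing and retention in a fluid model. We know of no published competitive analysis of the joint problem of~\cite{wsz}.

\smallskip\noindent\textbf{Constrained Caching.}
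Buchbinder, Chen and Naor~\cite{bcn} obtain ratio $O(\log^2 k)$ when the feasible caches form a matroid. A recent preprint~\cite{kserver} gives $O(\log^2 k)$ for $k$ servers in any metric. Neither setting includes bin packing constraints. Our paging algorithm uses the perturbed leader of Kalai and Vempala~\cite{kv}, with a linear objective playing the part of a work function~\cite{kp}. Lemma~\ref{lem:compress} is in the spirit of Frank and Tardos~\cite{ft}, but its bound is independent of the dimension.

\smallskip\noindent\textbf{Packing Trees and Balancing Load.}
Covering a tree by rooted subtrees has been studied offline~\cite{cm,doron}. Chen and Marx~\cite{cm} introduced tree-fold integer programs for that problem, and our program adapts their idea. Using integer programming sensitivity to limit repacking goes back to Sanders, Sivadasan and Skutella~\cite{sss}. Daneshvaramoli et al.~\cite{fair} equalize server costs by randomly exchanging the servers' roles. Lemma~\ref{lem:balance} is a variant whose additive term does not grow with the input.

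\section{Formal Problem Formulation and Theoretical Analysis}

\subsection{The Joint Online Problem}

We use the model of~\cite{wsz} with identical workers. Strings of length at most $B$ over a finite vocabulary form a trie, whose non-root nodes we call \emph{tokens}. A string is identified with the set of tokens on its path. A \emph{tree} is a set of tokens that contains all non-root ancestors of its members. Each worker caches a tree, initially empty.

Query $j$ has a prompt $q_j$ and a response $a_j$, and $\Gamma_j=q_j\|a_j$ has length at most $B$. After seeing $q_j$, the algorithm chooses a worker. If that worker's cache is $S$, its load increases by
\[
\alpha_{\rm CACHED}\,|q_j\cap S|+\alpha_{\rm MISS}\,|q_j\setminus S|+O_j ,
\]
where $O_j$ is the generation time. We choose the time unit so that $\alpha_{\rm MISS}-\alpha_{\rm CACHED}=1$. The increase is then
\[
|q_j\setminus S|+f_j,\qquad f_j=\alpha_{\rm CACHED}\,|q_j|+O_j .
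\]
We assume $|a_j|\le f_j\le F$ for a known $F$. The first inequality holds when generating a token takes at least one time unit. Both $a_j$ and $f_j$ are revealed after routing. The worker then keeps any tree within its capacity that contains $\Gamma_j$ and is contained in $S\cup\Gamma_j$. There is no prefetching and no transfer between workers.

The \emph{makespan} is the largest final load, and $\OPT$ is the least offline makespan on $M\ge2$ workers of capacity $B$. An algorithm is \emph{$\rho$-competitive} if, on every fixed sequence, its expected makespan is at most $\rho\cdot\OPT$ plus a constant independent of the sequence.

\subsection{Limitations of Online Algorithms}

Until memory is doubled, a worker can hold only one of several disjoint prompts of length $B$. The paging lower bounds therefore carry over.\footnote{Proofs are in Appendix~\ref{app}.}

\begin{proposition}\label{prop:lower}
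Let $0<\eps<1$, and let the vocabulary have at least $M+1$ symbols. On instances with empty responses and $f_j=0$, every algorithm with $M$ workers of capacity $\lfloor(1+\eps)B\rfloor$ has ratio $\Omega((1-\eps)\log M)$. Every deterministic one has ratio $\Omega((1-\eps)M)$.
\end{proposition}

\subsection{Main Guarantees}

\begin{theorem}[Randomized]\label{thm:rand}
For every $\eps\in(0,1]$ there is a randomized online algorithm with $M$ workers of capacity $\lfloor(1+\eps)B\rfloor$ whose expected makespan on every fixed sequence is at most
\[
O_\eps(\log M)\cdot\OPT+O\big((B+F)\log M\big).
\]
\end{theorem}

\begin{theorem}[Deterministic]\label{thm:det}
For every $\eps\in(0,1]$ and integer $0\le d\le M$ there is a deterministic online algorithm with $M+d$ workers of capacity $\lfloor(1+\eps)B\rfloor$ whose makespan is at most
\[
O_\eps\big(M^2/(d+1)^2\big)\cdot\OPT+O(B+F).
\]
\end{theorem}

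A worker can emulate two workers of half its capacity by caching the union of their trees. Taking $d=M$ gives the last row of the following summary, in which $\eps\in(0,1)$ is fixed.

\begin{center}
\begin{tabular}{llll}
\toprule
Workers & Capacity & Randomized ratio & Deterministic ratio\\
\midrule
$M$ & $(1+\eps)B$ & $\Theta(\log M)$ & between $\Omega(M)$ and $O(M^2)$\\
$\lceil(1+\eps)M\rceil$ & $(1+\eps)B$ & $O(1)$ & $O(1)$\\
$M$ & $(2+\eps)B$ & $O(1)$ & $O(1)$\\
\bottomrule
\end{tabular}
\end{center}

\section{Methodology}

We first develop a general paging algorithm (Section~\ref{sec:plc}). We use it to select the tokens that the cluster as a whole should keep (Section~\ref{sec:select}). We then pack those tokens into trees of bounded size and rotate the trees among the workers (Section~\ref{sec:route}).

\subsection{Perturbed Leader with Compression}\label{sec:plc}

The \emph{dual treedepth} of a matrix is the least height of a rooted forest on its rows in which the nonzero rows of each column lie on one path from a root. We use the following bound on Graver bases.

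\begin{fact}[\cite{klo,kpw}]\label{fact}
Let $A$ be an integer matrix with entries of absolute value at most $a\ge1$ and dual treedepth at most $t\ge1$. Every integer vector in $\ker A$ is a sum of integer vectors in $\ker A$ that lie in a common orthant and have $\ell_1$-norm at most $G=(2a+1)^{2^t-1}$.
\end{fact}

Fix such an $A$ and a finite set $\mathcal S=\{y\text{ integral}:Ay=b,\ 0\le y\le u\}$. A \emph{step at} $y\in\mathcal S$ is a vector $g$ with $\|g\|_1\le G$ and $y+g\in\mathcal S$. For $y,y'\in\mathcal S$, Fact~\ref{fact} \emph{decomposes} $y'-y$ into steps at $y$. Adding any subcollection of them to $y$ gives a point of $\mathcal S$ lying coordinatewise between $y$ and $y'$.

\smallskip\noindent\textbf{Paging over $\mathcal S$.}
Some binary coordinates are called \emph{pages}, and $y$ \emph{holds} page $p$ if $y_p=1$. Each page is held by some solution, no solution holds more than $n\ge1$ pages, and the initial solution holds none. On a request for $p$, the algorithm must move to a solution holding $p$. It pays the $\ell_1$-distance moved.

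Our algorithm, \textsf{PLC}, always stays at a minimizer of a randomly perturbed linear objective. It serves a request by making that page very attractive. Repeating this would make the coefficients grow without bound, and the competitive ratio in our analysis is proportional to their size. The next lemma shrinks them again.

\begin{lemma}[Compression]\label{lem:compress}
There is $H=H(a,t)$ with the following property. If $y^0$ minimizes a real objective $\omega$ over $\mathcal S$ and $c>0$, then some $\omega'$ with $\|\omega'\|_\infty\le Hc$ satisfies
\[
\min\{\omega\cdot g,\ c\}\le\omega'\cdot g\le\omega\cdot g\qquad\text{for every step $g$ at $y^0$.}
\]
\end{lemma}

\begin{algorithm}[h]
\caption{\textsf{PLC}}
\begin{algorithmic}[1]
\STATE $\Lambda\gets\ln(2n)$; $\ \omega\gets0$; $\ y\gets$ the initial solution
\STATE Draw $\xi_p=\min\{\mathrm{Exp}(1),\Lambda\}$ independently for each page; other coordinates of $\xi$ are $0$
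\FOR{each request $p$}
\STATE If $y_p=0$, take one step to a minimizer of $\omega+\xi$ among the solutions holding $p$
\STATE Decrease $\omega_p$ by $2G\Lambda+(\|\omega\|_\infty+\Lambda)\cdot(\ell_1\text{-diameter of }\mathcal S)$
\STATE Replace $\omega$ by the $\omega'$ of Lemma~\ref{lem:compress} with $c=3G\Lambda$, making all choices independently of $\xi$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Paging]\label{thm:plc}
If a fixed request sequence can be served at cost $Y$, then \textsf{PLC} misses at most $2(3HG+1)\ln(2n)\,Y$ times in expectation. It moves by one step per miss, so it is $O_{a,t}(\log 2n)$-competitive.
\end{theorem}

\subsection{Selecting the Prefixes to Keep}\label{sec:select}

A \emph{reference} is a sequence of $M$-tuples of trees of size at most $B$, initially empty, in which some tree of the $j$-th tuple contains $q_j$. Let $\Load$ be the least number of token insertions made by a reference. An optimal schedule is a reference, and $f_j\ge|a_j|$, so
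\begin{equation}\label{eq:load}
\Load\le M\cdot\OPT,\qquad \textstyle\sum_j f_j\le M\cdot\OPT .
\end{equation}

\noindent\textbf{Scales.}
Let $N=\lceil50/\eps\rceil$. We assume $B\ge N^4$, and remove this assumption in Appendix~\ref{app:final}. Set
\[
\sigma=\lfloor B/N^4\rfloor,\qquad h=N\sigma,\qquad\gamma=N^2\sigma,\qquad\Delta=N^3\sigma,\qquad C_0=(1+2/N)B .
\]
A \emph{checkpoint} is the root or a token whose depth is divisible by $h$. The checkpoints form a rooted tree of their own, with at most $D=2N^3+1$ nodes on any root path. Parents and children of checkpoints refer to this tree. We write $u\succeq v$ if $u$ is $v$ or a descendant of $v$. For a token set $V$, let $m_v(V)$ count its tokens strictly below $v$.

\smallskip\noindent\textbf{Plans.}
A plan reserves memory without naming the tokens that will fill it. It has $M'$ \emph{roles}, which are later assigned to workers. Role $i$ has a \emph{frame} $\Phi_i$, a set of checkpoints containing the root and closed under parents. It also has a multiset of \emph{slots} $(v,w)$, where $v\in\Phi_i$ and the weight $w$ is a positive multiple of $\sigma$. The \emph{size} of the role is $h(|\Phi_i|-1)$ plus its total slot weight. The plan has capacity $C$ if all sizes are at most $C$.

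A plan also names a set of \emph{credited} checkpoints, each belonging to some frame. Let $z_{v,w}$ count the slots $(v,w)$ over all roles, and put
\[
\mu_v=\sum_{u\succeq v}\sum_w w\,z_{u,w}+h\cdot\#\{\text{credited }u\succ v\}.
\]
This measures the room reserved below $v$, counting replicated paths once. A tree $V$ is \emph{admissible} if some plan with $M'$ roles and capacity $C_0$ satisfies
\[
m_v(V)\le(1+3/N)\mu_v+4\gamma\qquad\text{for all checkpoints }v .
\]

\begin{lemma}[Encoding]\label{lem:encode}
For $C\le2B$ there is an integer program, with entries and dual treedepth $O_\eps(1)$, whose variables include all $z_{v,w}$ and $\mu_v/\sigma$. Its solutions and the plans with $M'$ roles and capacity $C$ realize the same vectors $(z,\mu)$. A step at the encoding of a plan can be realized by changing at most $G=O_\eps(1)$ roles.
\end{lemma}

\begin{lemma}[Covering]\label{lem:cover}
If $V$ is contained in a union of $M'$ trees of size at most $B+\gamma$, then some plan with $M'$ roles and capacity $C_0$ has $\mu_v\ge m_v(V)-\gamma$ for all $v$.
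\end{lemma}

A \emph{selection} is an online sequence of admissible trees $V_0=\varnothing,V_1,\dots$, where $V_j$ is chosen after $q_j$. Its cost is $\sum_j\big(|q_j\setminus V_{j-1}|+|V_j\setminus V_{j-1}|\big)$. Our randomized selection lets \textsf{PLC} choose the budgets $\mu_v$ and fills them with recently used tokens.

\begin{lemma}[Selection]\label{lem:select}
(a) For $M'=M$, some randomized selection has expected cost $O_\eps(\log M)\,\Load$.
(b) For $M'\ge M$, some deterministic selection has cost $O_\eps\big(M'/(M'-M+1)\big)\Load$.
\end{lemma}

\subsection{Packing and Routing}\label{sec:route}

A \emph{placement} of capacity $C\ge B$ maintains a tree $K_i$ of size at most $C$ for each role, initially empty. On query $j$ it pays $u_j=\min_i|q_j\setminus K_i|$. It may then change the trees, paying one per token added.

\begin{lemma}[Packing]\label{lem:pack}
A selection of cost $Y$ can be converted, online and deterministically, into a placement with the same number of roles, capacity $\lfloor(1+\eps)B\rfloor$, and cost $O_\eps(Y)$.
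\end{lemma}

The router sends $q_j$ to the worker playing a role that attains $u_j$. Whenever a role has done about $C+F$ work, we reassign it. Workers load tokens only when queries need them.

\begin{lemma}[Balancing]\label{lem:balance}
Consider a placement of capacity $C$ and cost $Y$, and let $W=2Y+2\sum_jf_j$. It can be converted online into a schedule on workers of capacity $C$ in either of two ways.
(a) With $M$ roles and $M$ workers, the expected makespan is $O(W/M+(C+F)\log M)$.
(b) With $e$ more workers than roles, the makespan is deterministically at most $2W/(e+1)+5(C+F)$.
\end{lemma}

\section{Limitations and Conclusion}

With any fixed fraction of spare memory, the joint routing and eviction problem of~\cite{wsz} has, up to a constant factor, no larger a randomized ratio than paging with $M$ slots. Prefix sharing, unequal prompt lengths and the makespan objective affect only that constant and the additive term.

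The constant grows extremely fast with $1/\eps$, because Fact~\ref{fact} is applied twice in succession. We make no claim about running time and report no experiments. The model has no arrival times or batching, so our results concern load rather than per-query latency. The lower bounds use free hits and very long prompts, and other workloads may admit smaller ratios. We have not determined the ratio at capacity exactly $2B$, or closed the deterministic gap between $M$ and $M^2$.

\appendix
\section{Theoretical Proofs}\label{app}

\subsection{Competitive Ratio of \textsf{PLC}}

\begin{proof}[Proof of Lemma~\ref{lem:compress}]
Here ``bounded'' means bounded in terms of $a$ and $t$. We certify the optimality of $y^0$ by a linear system of bounded treedepth, and then find a small solution of that system.

\textbf{Moves.} Join the forest on the rows of $A$ under a new zero row $r$. Attach each column as a leaf below its lowest nonzero row, or below $r$ if the column is zero. For a node $v$, a \emph{$v$-move} is an integer vector $g$, supported on the columns in the subtree of $v$, such that $0\le y^0+g\le u$ and $Ag$ vanishes on the rows in that subtree. If $\|Ag\|_\infty\le aG$, we call $s=Ag$ a \emph{signature of $v$}. It is supported on proper ancestors of $v$, so the children of a node have a bounded number of signatures altogether. Let $\val(v,s)$ be the least $\omega\cdot g$ over $v$-moves with $Ag=s$. Optimality of $y^0$ gives $\val(r,0)=0$.

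For each row $v$ and each $s$, list the $G$ children $v'$ with signature $s$ that have the smallest $\val(v',s)$, or all of them if there are fewer. A child is \emph{special} if it appears on some list, and \emph{ordinary} otherwise. Each row has a bounded number of special children. If an ordinary child of $v$ has signature $s$, then the list for $s$ has $G$ members, and we let $\beta(v,s)$ be the largest value on it.

\textbf{The certificate.} Introduce unknowns $w_j$, $U(v,s)$ and $Z(v,s)$. Let $x^0$ be the assignment giving them the values $\omega_j$, $\val(v,s)$ and $\beta(v,s)$. Consider these linear forms:
\begin{enumerate}
\item $kw_j-U(j,kAe_j)$, whenever $|k|\le G$ and $ke_j$ is a move of column $j$.
\item $U(v',s)-Z(v,s)$, whenever $v'$ is an ordinary child of $v$ with signature $s$.
\item $\sum_{v_i\text{ special}}U(v_i,s_i)+\sum_{v_i\text{ ordinary}}Z(v,s_i)-U(v,s)$, whenever the $v_i$ are at most $G$ distinct children of a row $v$, each $s_i$ is a signature of $v_i$, and $s=\sum_is_i$ is a signature of $v$.
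\item $U(r,0)$.
\end{enumerate}
All forms are nonnegative at $x^0$. Only type 3 needs an argument. Replace the ordinary children one at a time by an unused child from the list for $s_i$. This is possible because that list has $G$ members and at most $G-1$ other children are in use. The replacement has value at most $\beta(v,s_i)$. Optimal moves of the resulting distinct children add up to a $v$-move with signature $s$, which costs at least $\val(v,s)$.

Let $g\ne0$ be a step at $y^0$. Its restriction to the subtree of any node is a move of that node and defines a signature. Take the nodes with nonzero restriction. Add the corresponding type 1 forms for the columns, type 3 forms for the rows, type 2 forms for the ordinary nodes, and the type 4 form. The sum telescopes to $w\cdot g$. The function $\min\{\cdot,c\}$ is subadditive on nonnegative numbers. It therefore suffices to find $x$ with $\|x\|_\infty\le Hc$ and
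\begin{equation}\label{eq:box}
\min\{\ell(x^0),c\}\le\ell(x)\le\ell(x^0)\qquad\text{for every form }\ell,
\end{equation}
and to let $\omega'$ be its $w$-part.

\textbf{A small solution.} Let $L$ be the matrix whose rows are the forms. Store $w_j$ at node $j$ and $Z(v,\cdot)$ at $v$. Store $U(v,\cdot)$ at the parent of $v$ if $v$ is special, and at $v$ otherwise. Each node stores a bounded number of unknowns, and each form uses only unknowns stored at one node and its parent. Hence $[L^{\top}\mid-I]$ has bounded entries and bounded dual treedepth. Let $H$ be the resulting bound from Fact~\ref{fact}.

Let $\mathcal B$ be the box in which \eqref{eq:box} requires $Lx$ to lie. Suppose $\mathcal B$ is disjoint from $\{Lx:\|x\|_\infty\le Hc\}$. By separation, there is $\lambda$ such that, with $d=L^\top\lambda$,
\[
\varphi(\lambda,d):=\min_{\zeta\in\mathcal B}\lambda\cdot\zeta-Hc\,\|d\|_1>0 .
\]
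By continuity and scaling we may take $\lambda$ integral. The function $\varphi$ is linear on each orthant. Fact~\ref{fact} therefore gives an integral pair with $d=L^\top\lambda$, $\|\lambda\|_1\le H$ and $\varphi(\lambda,d)>0$.

If $d=0$, choosing $\zeta=Lx^0$ shows $\varphi\le0$. If $d\ne0$, choosing the lowest corner of $\mathcal B$, whose coordinates lie in $[0,c]$, shows $\varphi\le Hc-Hc=0$. Both cases are contradictions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plc}]
The sequence of vectors $\omega$ does not depend on $\xi$. Define the \emph{excess} of $y'\in\mathcal S$ by
\[
e(y')=(\omega+\xi)\cdot y'-\min_{y''\in\mathcal S}(\omega+\xi)\cdot y''.
\]

\textbf{Compression preserves small excesses.} We claim that for every noise vector and every $y'$, the excess $e'$ after line 6 satisfies
\begin{equation}\label{eq:excess}
\min\{e(y'),2G\Lambda\}\le e'(y')\le e(y').
\end{equation}
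Let $y^0$ be the minimizer of $\omega$ used there. Put $J(y')=\omega\cdot(y'-y^0)+\xi\cdot y'$, and define $J'$ in the same way from $\omega'$. Decompose $y'-y^0$ into steps. Lemma~\ref{lem:compress} gives $J'(y')\le J(y')$. Let $\bar y$ be $y^0$ plus those steps with $\omega\cdot g<c$. Their costs are unchanged, so $J'(\bar y)=J(\bar y)$. Every other step has $(\omega'+\xi)\cdot g\ge c-G\Lambda=2G\Lambda$. Thus either $J'(y')=J(y')$ or $J'(y')\ge\min J+2G\Lambda$. It follows that $\min J'=\min J$ and that \eqref{eq:excess} holds.

\textbf{The algorithm stays at a minimizer.} This is true initially, since $\omega=0$, $\xi\ge0$ and no page is held. On a miss, let $y'$ be optimal among the solutions holding $p$, and let $g$ be the step with $g_p=1$ in a decomposition of $y'-y$. Since $y'-g\in\mathcal S$ and $y$ is a minimizer, $(\omega+\xi)\cdot(y'-g-y)\ge0$. So $y+g$ is at least as good as $y'$, and line 4 is possible. After line 5, the current solution is a minimizer, and every solution lacking $p$ has excess at least $2G\Lambda$. Line 6 preserves both facts.

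\textbf{Total gain.} At the arrival of a request $p$, define its \emph{gain} as the least excess of a solution holding $p$. Let $y^*$ follow an offline solution of cost $Y$. Its excess starts at $0$ and is never negative. Moving $y^*$ increases it by at most $\|\omega+\xi\|_\infty\le(3HG+1)\Lambda$ per unit of distance. Once $y^*$ holds $p$, line 5 decreases it by exactly the gain, and line 6 does not increase it. The gains therefore sum to at most $(3HG+1)\Lambda Y$.

\textbf{Misses and gains.} Fix all noise except $\xi_p$. The best cost with $p$ minus the best cost without $p$ equals $\xi_p-\theta$, for some $\theta$ independent of $\xi_p$. The gain is $(\xi_p-\theta)^+$, and a miss implies $\xi_p\ge\theta$. For $0\le\theta\le\Lambda$,
\[
\Pr[\xi_p\ge\theta]=e^{-\theta}=\E(\xi_p-\theta)^++e^{-\Lambda}.
\]
For other $\theta$ the left side is at most the right side. Hence
\begin{equation}\label{eq:miss}
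\Pr[\text{miss}]\le\E[\text{gain}]+1/(2n).
\end{equation}

\textbf{Absorbing the error term.} Call a request for $p$ \emph{active} if, for some possible noise vector, some minimizer lacks $p$. This property does not depend on $\xi$, and only active requests can be misses.

Fix $\xi$. Suppose $p$ is requested twice with no miss strictly in between, and let $y$ be the algorithm's solution during that period. After the first request, solutions lacking $p$ have excess at least $2G\Lambda$. This persists: line 5 for a page held by $y$ lowers no excess, and line 6 obeys \eqref{eq:excess}. Suppose that at the second request some $y'$ lacking $p$ is a minimizer for a noise vector $\xi'$. Take the step $g$ with $g_p=-1$ in a decomposition of $y'-y$. Since $y'-g\in\mathcal S$, we have $(\omega+\xi')\cdot g\le0$, and so $e(y+g)\le G\Lambda$. This is a contradiction, so the second request is inactive.

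Split the sequence into stretches, each beginning at a miss. All pages requested in a stretch are held by one solution, so the stretch contains at most $n$ active requests. For every $\xi$, the number of active requests is thus at most $n$ times the number of misses. Summing \eqref{eq:miss} over active requests gives
\[
\E[\text{misses}]\le(3HG+1)\Lambda Y+\tfrac12\E[\text{misses}].\qedhere
\]
\end{proof}

\subsection{Plans}

\begin{proof}[Proof of Lemma~\ref{lem:encode}]
A \emph{pattern} $\pi$ at $v$ is a pair of multisets of positive multiples of $\sigma$, with multiplicities $\kappa_w(\pi)$ and $\kappa'_w(\pi)$. Its weight $|\pi|$ is the sum of both multisets, plus $h$ if $v$ is not the root. We require $|\pi|\le C$.

A role has one \emph{part} at each node $v$ of its frame. The pattern of this part, defined bottom-up, records the weights of the role's parts at children of $v$ and of its slots at $v$. Let $y_{v,\pi}$ count parts, and let $c_v\in\{0,1\}$ indicate credit. With nonnegative slack variables $c'_v$, the equations are
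\begin{gather*}
\sum_\pi y_{{\rm root},\pi}=M',\qquad
\sum_\pi\kappa_w(\pi)\,y_{v,\pi}=\sum_{u\text{ child of }v}\ \sum_{|\pi|=w}y_{u,\pi},\qquad
\sum_\pi\kappa'_w(\pi)\,y_{v,\pi}=z_{v,w},\\
\sum_\pi y_{v,\pi}=c_v+c'_v,\qquad
\frac{\mu_v}{\sigma}=\sum_{u\succeq v}\sum_w\frac w\sigma\,z_{u,w}+N\sum_{u\succ v}c_u .
\end{gather*}
Since $C/\sigma\le4N^4$, the entries and the number of rows per checkpoint are $O(N^4)$. A variable of $u$ occurs only in rows of $u$ and its ancestors. The dual treedepth is therefore $O(DN^4)$.

Conversely, given a solution, create $y_{v,\pi}$ parts of each kind. A part with pattern $\pi$ has $\kappa_w(\pi)$ places for child parts of weight $w$. The second equation lets us match all places with all non-root parts. Each root part, together with everything attached below it, gives a role of size at most $C$. If a role receives two parts at the same checkpoint, merging them only reduces its size. The fourth equation puts every credited node in a frame.

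A step removes at most $G$ parts and adds some new ones. Keep all matches between surviving parts and complete the matching arbitrarily. A role that lost no part is unchanged.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
We may assume $V=\bigcup_iT_i$, where the $T_i$ are the given trees. Let $\mathcal H$ consist of the root and the checkpoints with $m_v(V)\ge\gamma$. For other checkpoints the inequality is trivial. Call a token of $V$ \emph{spinal} if it lies on the path to a node of $\mathcal H$, and \emph{loose} otherwise. Assign each loose token to one $T_i$ containing it, and locate it at its deepest ancestor in $\mathcal H$. Let $\phi_v$ count the loose tokens below $v$.

For each loose token, send $1/\gamma$ units of flow from a source to its role, then to its location, then up $\mathcal H$ and from the root to a sink. By flow integrality, all arc values can be rounded up or down to give an integral flow. Give role $i$ one slot $(v,\gamma)$ for each unit on the arc from $i$ to $v$, and give it the smallest frame containing its slots.

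At least $\lfloor\phi_v/\gamma\rfloor$ slots lie at or below each $v\in\mathcal H$. Each non-root leaf of $\mathcal H$ has $\phi_v\ge\gamma$ and so receives a slot. We may therefore credit all of $\mathcal H$. Every spinal token below $v$ lies among the last $h$ tokens of the path to some $u\succ v$ in $\mathcal H$. Hence $\mu_v\ge m_v(V)-\gamma$.

Suppose $T_i$ contains $s$ spinal tokens and is assigned $l$ loose ones. Then $s+l\le B+\gamma$, and role $i$ has $k\le l/\gamma+1$ slots. The paths to its slots consist of spinal tokens of $T_i$. Add these paths one at a time. Of the new length-$h$ segments on each path, only the first can overlap earlier paths. Thus $h(|\Phi_i|-1)\le s+hk$, and the size of the role is at most
\[
s+(h+\gamma)k\le(1+1/N)(B+2\gamma)\le C_0.\qedhere
\]
\end{proof}

\subsection{Selection}

\begin{proof}[Proof of Lemma~\ref{lem:select}(a)]
\textbf{The algorithm.} Take the program of Lemma~\ref{lem:encode} for $M$ roles and capacity $C_0$. Let $k_{\max}=\lceil4MB/\sigma\rceil$. For each checkpoint $v$, add pages $(v,1),\dots,(v,k_{\max})$. Also add one equation, with a slack variable, saying that at most $\mu_v/\sigma$ of them are held. Entries and dual treedepth remain $O_\eps(1)$. Each page can be held, using one slot of weight $\sigma$. Since $\mu_v\le2MB$ and $\sum_v\mu_v\le2DMB$, we may take $n=O_\eps(M)$.

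Order the tokens seen in prompts from most to least recently requested, breaking ties in favor of smaller depth. For $x$ strictly below $v$, let $\rk_v(x)$ be its position among the tokens strictly below $v$, or $\infty$ if $x$ is unseen. Write $\eta=1+1/N$.

A \emph{pair} of query $j$ is $(v,x)$, where $x\in q_j$ lies strictly below the checkpoint $v$. Its rank is measured just before the query. There are at most $DB$ pairs. Independently for each query, sample at most one pair, choosing each with probability $1/(DB)$. For the sampled pair put
\[
k=\min\Big\{k_{\max},\ \Big\lfloor\frac{\rk_v(x)/\eta-2\gamma}{\sigma}\Big\rfloor\Big\}.
\]
If $k\ge1$, give \textsf{PLC} a request for a uniformly random page among $(v,1),\dots,(v,k)$. This page sequence is independent of $\xi$.

Then update the ranks. Using the current solution of \textsf{PLC}, set $b_v=\eta(\eta\mu_v+3\gamma)$ and
\[
V_j=\{x:\rk_v(x)\le b_v\text{ for every checkpoint $v$ strictly above }x\}.
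\]
Ancestors precede descendants in the order, so $V_j$ is a tree. It is admissible because $m_v(V_j)\le b_v\le(1+3/N)\mu_v+4\gamma$.

\textbf{Cost in terms of page misses.} If $x\in q_j\setminus V_{j-1}$, then some pair $(v,x)$ has $\rk_v(x)>b_v$ before the query. If that pair is sampled, then $k\ge\max\{1,\eta\mu_v/\sigma\}$, so the page request misses with probability at least $1/(N+1)$. Therefore
\[
\E\sum_j|q_j\setminus V_{j-1}|\le(N+1)DB\cdot\E[\text{misses}].
\]
The ranks of a token outside $q_j$ do not decrease. Such a token enters $V_j$ only if, for some $v$, its old rank lies between the old and new values of $b_v$. A miss changes the $\mu_v$ by multiples of $\sigma$ totalling at most $G\sigma$, so it admits $O(G\sigma)$ such tokens. The expected cost of the selection is thus $O_\eps(B)\,\E[\text{misses}]$.

By Theorem~\ref{thm:plc}, it remains to serve the page sequence offline at expected cost $O_\eps(\Load/B)$.

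\textbf{An offline solution.} Let $U_j$ be the union of the trees of an optimal reference at query $j$. Pass from $U_{j-1}$ to $U_j$ one token at a time, removals first. There are at most $2\Load$ such changes. Write $m^*_v$ for the current number of these tokens strictly below $v$. Keep an integer $k^*_v\ge0$, initially $0$, with
\[
(m^*_v-2\gamma)/\sigma\le k^*_v\le\max\{0,(m^*_v-\gamma)/\sigma\},
\]
changing it by one only when forced. Each change needs at least $\sigma$ further token changes below $v$. So there are at most $2D\Load/\sigma$ changes over all $v$.

The offline solution holds exactly the pages $(v,i)$ with $i\le k^*_v$. Such a solution always exists by Lemma~\ref{lem:cover}. Dropping a page costs $2$, counting the slack variable. To add a page, decompose the difference to a solution holding exactly the enlarged page set, and take the step that adds the page. This costs at most $G$ and changes no other page. A request for a page that is not held is served by one step, which is then undone, at cost at most $2G$.

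Call a pair $(v,x)$ of query $j$ \emph{far} if $\rk_v(x)>\eta\,m_v(U_j)$. A sampled pair that is not far has $k\le k^*_v$, so its request costs nothing. We count far pairs by a phase argument in the manner of~\cite{st}.

Fix $v$. Start a phase at a query $j_0$ and let $m=m_v(U_{j_0})$. Extend it as long as at most $m/(3N)$ token changes below $v$ have occurred since $U_{j_0}$. The phase requests at most $(1+\frac1{3N})m$ distinct tokens below $v$. For every query $j$ in it,
\[
(1+\tfrac1{3N})m\le\eta(1-\tfrac1{3N})m\le\eta\,m_v(U_j).
\]
So only a token's first request in the phase can be far, and the phase has at most $2m$ far pairs at $v$. More than $m/(3N)$ changes occur between its start and the start of the next phase. For the last phase, $m$ is at most the total number of changes below $v$. Summing over phases and checkpoints gives $O(ND\,\Load)$ far pairs.

Each pair is sampled with probability $1/(DB)$. The expected offline cost is therefore $O(GD\,\Load/\sigma+GN\,\Load/B)=O_\eps(\Load/B)$.
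\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:select}(b)]
Split the prompts greedily into maximal phases whose union can be covered by $M'$ trees of size at most $B+\gamma$. Let $V_j$ be the union of the current phase's prompts through $q_j$. It is admissible by Lemma~\ref{lem:cover}. A phase costs at most twice the size of its union. This is at most $4M'B$, and for the first phase it is also at most $2\Load$.

Suppose the $i$-th reference tree receives $l_i$ insertions after the first query of one phase, up to and including the first query of the next. Its states in this period are covered by $1+\lfloor l_i/\gamma\rfloor$ trees of size at most $B+\gamma$: start a new tree after every $\gamma$ insertions. Maximality of the phase forces $M+\sum_i\lfloor l_i/\gamma\rfloor>M'$. Hence at most $\Load/((M'-M+1)\gamma)$ phases follow the first.
\end{proof}

\subsection{Packing}

\begin{proof}[Proof of Lemma~\ref{lem:pack}]
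Pass from $V_{j-1}$ to $V_j$ by deleting leaves and then inserting leaves. There are at most $2Y$ updates, and every intermediate tree $V$ is admissible. We keep each root path of $V$ inside some $K_i$, which ensures $u_j\le|q_j\setminus V_{j-1}|$. It remains to do so while adding $O_\eps(Y)$ tokens. Write $m_v=m_v(V)$.

\textbf{Pieces.} The root is always \emph{heavy}. Any other checkpoint starts \emph{light}, becomes heavy when $m_v$ reaches $2\Delta$, and becomes light when $m_v$ falls below $\Delta$. A checkpoint in $V$ has at least $h$ fewer descendants than its parent. So the heavy checkpoints form a rooted tree, which changes by one leaf at a time.

The \emph{zone} $Z_v$ of a heavy $v$ consists of the tokens of $V$ strictly below $v$ and not strictly below a heavy child of $v$. The zones partition $V$. We cover $Z_v$ by $k_v\ge1$ \emph{pieces}, which are subsets closed under taking ancestors within $Z_v$. Initially the root has one empty piece.

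To \emph{cut} such a subset, list it in preorder and allow breaks only before tokens at distance at most $h$ from $v$. A light checkpoint has fewer than $2\Delta$ descendants, so allowed breaks are at most $2\Delta$ apart. A set of size at least $2\Delta$ therefore splits greedily into intervals with sizes in $[2\Delta,6\Delta]$. Add to each interval the ancestors in $Z_v$ of its first token. This adds fewer than $h$ tokens to each interval, and none to the first. A set smaller than $2\Delta$ is left whole.

After each update, apply these rules in order:
\begin{enumerate}
\item A deleted token leaves all pieces. An inserted token joins one piece of its zone $Z_v$ containing its parent, or any piece if its parent is $v$.
\item If $u$ becomes heavy, its descendants leave their pieces and form one new piece. If $u$ becomes light, its pieces are discarded and its descendants join one piece containing $u$.
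\item Cut any piece larger than $8\Delta$.
\item If $k_v-1>|Z_v|/\Delta$, \emph{rebuild} the zone: discard its pieces and cut $Z_v$.
\end{enumerate}
These rules maintain
\begin{equation}\label{eq:pieces}
|X|\le8\Delta\ \text{ for each piece }X,\qquad k_v-1\le|Z_v|/\Delta,\qquad\sum_{X\text{ of }Z_v}|X|\le|Z_v|+h(k_v-1).
\end{equation}

\textbf{Few pieces are created.} Each status change of a checkpoint needs at least $\Delta$ further updates below it. There are thus $O(DY/\Delta)$ status changes, and tokens enter or leave zones $O(DY)$ times. A piece is created with at most $7\Delta$ tokens, so rule 3 cuts it only after more than $\Delta$ arrivals. It then has at most $9\Delta$ tokens and yields at most four pieces.

Just after a zone is created or rebuilt, $k_v-1\le|Z_v|/(2\Delta)$. Suppose that by its next rebuild it has lost $r$ tokens and gained $s$ pieces through rule 3. At that moment
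\[
k_v-1\le\frac{|Z_v|+r}{2\Delta}+s<\frac{k_v-1}2+\frac r{2\Delta}+s .
\]
Since $k_v\ge2$, the rebuild creates at most $k_v=O(r/\Delta+s)$ pieces. Altogether $O(DY/\Delta)$ pieces are created, and tokens enter or leave pieces $O(DY)$ times.

\textbf{Demands.} Each piece $X$ has a declared weight $\hat w$, a multiple of $\sigma$ with $|X|<\hat w\le|X|+3\sigma$. We set $\hat w=\sigma(\lfloor|X|/\sigma\rfloor+2)$ at creation and whenever this condition fails. A reset needs at least $\sigma$ further changes to the piece.

Call a heavy node \emph{unary} if it has exactly one heavy child. Call it \emph{thin} if it is unary and has a single piece, with $\hat w\le\gamma$. If $v$ is thin with heavy child $u$, its piece \emph{demands} a slot $(u,\hat w-h)$. We subtract $h$ because the piece contains the segment from $v$ to $u$, for which the frame already pays. Every other piece of a zone $Z_v$ demands a slot $(v,\hat w)$. A new demand arises only from a creation, a reset, or a status change of a child. There are $O(DY/\sigma)$ new demands in total.

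\textbf{The demands fit.} We show that at all times some plan of capacity $(1+\eps)B$ has exactly the demanded slots. If $m_{\rm root}<\Delta$, there is one small demand and this is clear. Otherwise every leaf of the heavy tree has a zone of size at least $\Delta$.

For heavy $u$, put $r_u=|Z_u|-h$ if $u$ is unary and $r_u=|Z_u|$ otherwise. Fix a heavy $v$. Suppose its heavy subtree has $n_v$ nodes, of which $n'_v$ are unary and $\ell$ are leaves. Then
\[
n_v\le n'_v+2\ell,\qquad R_v:=\sum_{\text{heavy }u\succeq v}r_u=m_v-hn'_v\ge\ell\Delta .
\]

We first bound the demand. By \eqref{eq:pieces}, the declared weights in $Z_u$ total at most $(1+2/N^2)|Z_u|+3\sigma$. If $u$ is unary but not thin, then $|Z_u|\ge\gamma-3\sigma$, so $h\le2r_u/N$. If $u$ is thin, it demands at most $r_u+3\sigma$. In every case the pieces of $Z_u$ demand at most $(1+3/N)r_u+3\sigma$. A thin parent of $v$ adds at most $\gamma\le R_v/N$ at $v$. Hence the total demand at or below $v$ is at most
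\begin{equation}\label{eq:demand}
(1+4/N)R_v+3\sigma n_v .
\end{equation}

We next build a supply from a plan witnessing admissibility, temporarily allowing real slot weights. Every heavy node lies in a frame, because $m_v\ge\Delta>4\gamma$ forces $\mu_v>0$. Multiply all slot weights by $1+3/N$, and add a slot of weight $3\sigma=3h/N$ at each non-root frame node. Then replace each light frame node by a slot of weight $h$, and move all slots at light nodes up to the nearest heavy ancestor. Sizes grow by a factor of at most $1+3/N$. The slot weight at or below a heavy $v$ is now at least
\[
(1+3/N)\mu_v-hn_v\ \ge\ R_v-4\gamma-2h\ell\ \ge\ (1-5/N)R_v .
\]
Multiply all weights by $1+10/N$ and add a further $3\sigma$ at every frame node. Since $N\ge50$, we have $(1+10/N)(1-5/N)\ge1+4/N$. So the supply at or below each heavy $v$ is at least \eqref{eq:demand}.

Working from the leaves upward, spread each demand at $v$ over unused supply at or below $v$. This assigns the demand fractionally to roles whose frames contain $v$. By the rounding theorem of Lenstra, Shmoys and Tardos~\cite{lst}, a fractional assignment of jobs can be made integral within its support while increasing each load by at most the largest job size. Here that size is at most $8\Delta+3\sigma$. Every role ends with size at most
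\[
(1+10/N)(1+3/N)C_0+8\Delta+6\sigma\le(1+25/N)B\le(1+\eps)B .
\]

\textbf{Maintaining the placement.} Keep a plan of capacity $(1+\eps)B$ whose slots are matched with the pieces demanding them. Let $K_i$ consist of the pieces of role $i$ and their ancestors. Then $|K_i|$ is at most the size of the role, and every root path of $V$ lies in some $K_i$.

When demands change, delete the obsolete slots. Decompose the difference between the encoding of the current plan and that of a plan having exactly the demanded slots. Some step adds a missing slot, and no step removes a slot or overshoots a demand. Apply such a step using Lemma~\ref{lem:encode}, and repeat. Each new demand changes at most $G$ roles. Unchanged roles keep their pieces, and the remaining pieces fill the slots of the changed roles.

Reloading a role costs at most $2B$, and a token joining an existing piece costs one. The total is $O(GB\cdot DY/\sigma+DY)=O_\eps(Y)$.
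\end{proof}

\subsection{Balancing}

\begin{proof}[Proof of Lemma~\ref{lem:balance}]
\textbf{Following a role.} Let a worker with cache $S$ play a role with tree $K$. It loads the missing tokens of a query from the root downward. If its cache is full and the token is in $q_j\cap K$, it evicts a leaf outside $K$. Such a leaf exists because $|K|\le C=|S|$ and $K\not\subseteq S$. For any other token it evicts, if necessary, a leaf outside $\Gamma_j$.

The potential $|K\setminus S|$ falls by one for each miss in $q_j\cap K$, and rises by at most $u_j+|a_j|$ during the query. Define the \emph{work} of a role as one per token added to it, plus $2(u_j+f_j)$ for each query it serves. Total work is at most $W$. A worker's load is at most its \emph{charge}: the work done by roles while it plays them, plus $C$ each time it takes a new role.

Let $T=C+F$. A role's \emph{shift} ends after the first query at which its work in that shift reaches $T$, and a new shift then begins. One query adds at most $3T$ work to a role. So a shift has work at most $4T$, and the number $\nu$ of completed shifts is at most $W/T$.

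\textbf{Part (b).} When a shift ends, give the role to the least charged among its current worker and the $e$ workers without a role. Total charge is at most $W+\nu C\le2W$. The chosen worker therefore has charge at most $2W/(e+1)$, and it gains at most $5T$ during the shift.

\textbf{Part (a).} Let $r_1,\dots,r_\nu$ be the roles whose shifts end, in order. This list does not depend on which workers play them. At the $i$-th ending, choose a uniformly random role $s_i$ and exchange the workers of $r_i$ and $s_i$.

Fix a worker. Say it is \emph{drawn} at $i$ if it is playing $s_i$, and that it \emph{finishes} at $i$ if it is playing $r_i$. Between consecutive events of these kinds it gains charge at most $5T$. The number of draws is binomial with mean $\nu/M$. For $x\ge1$, it exceeds $2\nu/M+3x$ with probability at most $e^{-x}$.

Divide the indices into at most $3\nu/M+1$ windows of length at most $\lfloor M/2\rfloor$. Call a finish at $i$ \emph{good} if $s_i$ ends no shift in that window. Given the past, each finish is good with probability at least $1/2$. After a good finish, the worker cannot finish again in the window until it is drawn. So, outside the exceptional event above, there are at most $k=\lceil5\nu/M+3x+1\rceil$ good finishes. By Hoeffding's inequality, the probability that $4k$ finishes occur and at most $k$ of them are good is at most $e^{-k/2}\le e^{-x}$.

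The worker thus has $O(\nu/M+x)$ events with probability at least $1-2e^{-x}$. A union bound and integration over $x$ bound the expected maximum charge by $O(T(\nu/M+\log M))$.
\end{proof}

\subsection{The Main Theorems and the Lower Bounds}\label{app:final}

\begin{proof}[Proof of Theorems~\ref{thm:rand} and~\ref{thm:det}]
First let $B\ge N^4$. Lemmas~\ref{lem:select}(a) and~\ref{lem:pack} give a placement with $M$ roles and expected cost $O_\eps(\log M)\Load$. By \eqref{eq:load}, $\E W=O_\eps(M\log M)\OPT$. Apply Lemma~\ref{lem:balance}(a), conditionally on the placement's random choices, to obtain Theorem~\ref{thm:rand}.

For Theorem~\ref{thm:det}, use $M'=M+\lfloor d/2\rfloor$ roles. Lemmas~\ref{lem:select}(b) and~\ref{lem:pack} give $W=O_\eps(M^2/(d+1))\OPT$. Now apply Lemma~\ref{lem:balance}(b) with $e=\lceil d/2\rceil$.

If $B<N^4$, replace every token by a path of $N^4$ copies and construct the placement for that instance. This multiplies $B$ by $N^4$ and $\Load$ by at most $N^4$. Let a role hold an original token exactly when it holds the last copy. The resulting placement has capacity $\lfloor(1+\eps)B\rfloor$ and no greater cost, so the same bounds follow.
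\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Take $M+1$ prompts of length $B$ with distinct first tokens. A worker holds more than $(1+\eps)B/2$ tokens of at most one of them. At every moment, some prompt therefore costs at least $(1-\eps)B/2$ wherever it is sent.

Against a deterministic algorithm, always request such a prompt. After $\tau$ queries the makespan is at least $\tau(1-\eps)B/(2M)$. Against a randomized algorithm, request independent uniform prompts. The expected makespan is then at least $\tau(1-\eps)B/(2M(M+1))$.

Now view the prompts as $M+1$ pages and the workers as $M$ slots. Evicting the page needed furthest in the future causes $O(M+\tau/M)$ faults on any sequence. By the coupon collector bound, it causes $O(M+\tau/(M\log M))$ faults in expectation on the uniform sequence. A paging solution with $\phi$ faults is a placement of capacity $B$ and cost at most $2B\phi$. Lemma~\ref{lem:balance}(a), applied offline, gives $\OPT=O(B\phi/M+B\log M)$. Letting $\tau\to\infty$ proves both bounds.
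\end{proof}

\end{document}
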